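# On the Range of Bandwidths for the Gaussian Approximation of the Maximum Deviation of a Spline Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum deviation from its mean of the cubic spline estimator of a positive Lipschitz density on $[0,1]$, with sample size $n$ and mesh $h\to0$. After an explicit linear normalization, it has the same limit law as the maximum of the associated Gaussian process whenever $nh\gg(\log n)^{-\kappa}(\log\log n)^{2+3\kappa}$, where $\kappa=(11\sqrt3-18)/39$. Thus $nh$ may even tend to zero. If the density is uniform and $nh$ has exactly this order, no linear normalization gives a continuous limit. Above the threshold, the Gaussian norming constants can be kept if and only if $nh/\log^3n\to\infty$. When the density has a Lipschitz derivative which is nonzero at one end at least, we also find the exact condition under which the bias does not change the limit.

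## Keywords

Spline Estimator, Maximum Deviation, Gaussian Process, Gumbel Law, Local Limit Theorem, Quadratic Irrational

## 1. Introduction

This paper takes up the problem of Muminov and Soatov [1] and keeps their notation where possible.

Let $F_n$ be the empirical distribution function of $n$ independent observations with density $f$. Throughout, $f$ is concentrated on $[0,1]$ and is strictly positive and Lipschitz there. Also
$$N=N(n)\to\infty,\qquad h=1/N,\qquad m=nh,\qquad L=\log N .$$
Let $S_n$ be the cubic spline interpolating $F_n$ at the points $kh$, with $S_n'(0)=F_n(h)/h$ and $S_n'(1)=(1-F_n(1-h))/h$. Its derivative is a histospline [2], [3]. If $\nu_j$ is the number of observations in the $j$-th interval, then $S_n'(x)=m^{-1}\sum_jw_j(x)\nu_j$. Put $\sigma_N^2=\sum_jw_j^2$ and
$$\xi_n^*(x)=\sqrt m\,\frac{S_n'(x)-ES_n'(x)}{\sigma_N(x)\sqrt{f(x)}},\qquad \eta_n(x)=\frac{\sum_jw_j(x)Z_j}{\sigma_N(x)},$$
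$$\zeta_n=\max_{0\le x\le1}|\xi_n^*(x)|,\qquad \xi_n=\sqrt m\max_{0\le x\le1}\frac{|S_n'(x)-f(x)|}{\sigma_N(x)\sqrt{f(x)}},$$
where the $Z_j$ are independent standard normal variables. Let $l_n=(2\log(\mathcal LN/\pi))^{1/2}$, with the constant $\mathcal L$ defined in Section 2. Let $Q_n$, $G_n$, $Q_n^{(1)}$ be the distribution functions of
$$l_n(\zeta_n-l_n),\qquad l_n(\xi_n-l_n),\qquad l_n(\max|\eta_n|-l_n).$$

Theorems 2 and 3 of [1] state that, for $h=n^{-\delta}$, the function $Q_n$ approaches $Q_n^{(1)}$ if $0<\delta<1$, and $G_n$ does so if $1/3<\delta<1$. The rate is polynomial. We determine how far the range of $h$ extends. Set
$$\kappa=\frac{11\sqrt3-18}{39}=0.02698\ldots,\qquad \tau_n=(\log n)^{-\kappa}(\log\log n)^{2+3\kappa},$$
and consider the condition
$$nh/\tau_n\to\infty. \tag{1}$$
It holds whenever $\liminf nh>0$. Our main result, Theorem 3, gives explicit constants $A_n,B_n$ such that, under (1),
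$$\sup_y\big|P(A_n(\zeta_n-B_n)\le y)-Q_n^{(1)}(y)\big|\to0 .$$
It also shows that for $f\equiv1$ and $nh\asymp\tau_n$ no choice of constants gives a continuous limit. Theorem 4 shows that, under (1),
$$\sup_y|Q_n(y)-Q_n^{(1)}(y)|\to0\iff nh/\log^3n\to\infty .$$
Theorem 5 gives the corresponding criterion for $G_n$ when $f'$ is Lipschitz and is nonzero at one end at least.

Limit laws for maximum deviations of spline and projection estimators, and for the related Gaussian processes, were studied in [4]–[8]. These works pass through a Gaussian approximation, which requires $nh$ to grow. The Gumbel law for $\max|\eta_n|$ and the sufficiency of $nh\gg\log^3n$ belong to that circle of ideas and are not claimed as new. The third power of the logarithm is also the known barrier for maxima of sums [9].

For the histogram, the analogous problem concerns maxima of Poisson variables, which have no nondegenerate limit when the mean is fixed [10]. The spline uses the same integer counts. It escapes this obstruction because two of its weights have a quadratic irrational ratio, and this ratio determines $\kappa$.

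Our tail formula is of the type proposed by Rabinowitz and Siegmund [11] for smoothed Poisson fields. We prove it with the change of measure of Siegmund and Yakir [12] and the Fourier method for local limit theorems [13]. For Diophantine conditions in the central limit theorem, see [14].

## 2. Statement and Proof of the Main Results

The letters $c,C$ denote positive constants which may change from line to line. We put $\sigma=\sqrt3-2$ and $\gamma=2\sqrt3-3$.

A $C^1$ quadratic spline with interval means $\bar y_j$ and knot values $y_k$ satisfies
$$y_{k-1}+4y_k+y_{k+1}=3(\bar y_k+\bar y_{k+1}). \tag{2}$$
On the $j$-th interval it equals $y_{j-1}(1-t)(1-3t)+y_jt(3t-2)+6\bar y_jt(1-t)$, $0\le t\le1$.

First take the whole line, with intervals $[j-\frac12,j+\frac12]$. Let $E_j$ be the bounded spline with mean 1 on the $j$-th interval and mean 0 on the others. Then $E_j(t+1)=E_{j-1}(t)$. Since $\sigma^2+4\sigma+1=0$, for $|t|\le\frac12$ and $k\ge1$ we have
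$$E_0(t)=1-(\sqrt3-1)(3t^2-\tfrac14),\qquad E_{\pm k}(t)=\gamma\sigma^{k-1}(3t^2-\tfrac14\pm\sqrt3\,t). \tag{3}$$
Also $\sum_jE_j(t)=1$ and $\sum_jjE_j(t)=t$.

The spline with zero means and knot values $\sigma^k$ is given by $\Gamma(k+t)=\sigma^k[(1-t)(1-3t)+\sigma t(3t-2)]$, $0\le t\le1$. Adjusting the boundary values with it gives
$$w_j(x)=E_j\big(\tfrac xh+\tfrac12\big)+\delta_j\Gamma\big(\tfrac xh\big)+\delta_{N+1-j}\Gamma\big(\tfrac{1-x}h\big)+O(|\sigma|^N), \tag{4}$$
where $\delta_j=\mathbf 1_{\{j=1\}}-\frac{3-\sqrt3}2\sigma^{j-1}$. Hence $|w_j(x)|\le C|\sigma|^{|j-x/h|}$. For large $N$, the weight of the interval containing $x$ is at least $\frac12$, so $\frac12\le\sigma_N\le C$.

Let $a(t)=(a_j(t))$ be the unit vector in $\ell^2$ proportional to $(E_j(t))$. The two sum identities show that $a'(t)\ne0$ and that $a(x)\ne\pm a(t)$ for $x\neq t$. Put
$$\mathcal L=\int_{-1/2}^{1/2}|a'(t)|\,dt,\qquad \alpha=a_0(0)=0.9897\ldots,\qquad b=\frac{a_2(0)}{a_0(0)}=\frac{11\sqrt3-19}2 .$$
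Note that $\kappa=b/(1-b)$. Finally, let $\chi(x)=e^x-1-x-x^2/2$, $q_r(t)=\sum_ja_j(t)^r$ and
$$\psi_t(\theta)=\sum_j\big(e^{\theta a_j(t)}-1-\theta a_j(t)\big)=\frac{\theta^2}2+\sum_{r\ge3}q_r(t)\frac{\theta^r}{r!}.$$

**Theorem 1.** *Let $\theta>0$, $|t|\le\frac12$, $\varepsilon=\pm1$ and $r\ge3$.*

*1) We have $\sum_{j\ne0}a_j(t)^2\le0.74^2$, $\;0.997\le q_r(0)/\alpha^r\le1.003$ and $|q_r'(t)|\le Cr\alpha^r|t|$.*

*2) We have*
$$\psi_0(\theta)-\psi_t(\theta)\ge c\chi(\alpha\theta)\min\{1,(1+\theta)t^2\},\qquad \psi_0(\theta)-\psi_t(-\theta)\ge c\chi(\alpha\theta).$$

*3) Put $g(x)=\sum_j\varepsilon a_j(x)(e^{\varepsilon\theta a_j(t)}-1)/\psi_0'(\theta)$. Let $\theta\to\theta_0\in[0,\infty]$ and $t\to t_0$. If $\theta_0>0$, suppose that $\varepsilon=1$ and $\theta t\to0$. Then $g$ converges uniformly on $\mathbb R$, together with three piecewise derivatives, to a function $g_0$ such that*
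$$g_0(t_0)=1,\qquad g_0''(t_0)<0,\qquad \sup_{|x-t_0|\ge\delta}|g_0(x)|<1\quad\text{for every }\delta>0 .$$
*If $\theta_0=0$, both one-sided values of $g_0''(t_0)$ equal $-|a'(t_0)|^2$.*

**Proof.** Substitute $\sqrt3\,t=\frac12\tan(\varphi/2)$ and $z=\cos\varphi\in[-\frac12,1]$. Then (3) becomes
$$a_0=e_0/\rho,\qquad a_{\pm k}=\gamma\sigma^{k-1}e_\pm/\rho,$$
where $e_0=2+(1+\sqrt3)z$, $e_\pm=-z\pm\sin\varphi$ and $\rho^2=e_0^2+\gamma$.

We have $da_0/dz=(3-\sqrt3)/\rho^3$, so $\alpha-a_0(t)\asymp t^2$. At $z=-\frac12,0,1$ the values of $a_0^2$ are $0.4641\ldots$, $0.8960\ldots$, $0.9796\ldots$. This gives the first claim of 1). The second follows from $|q_r(0)-\alpha^r|\le(1-\alpha^2)^{r/2}$. Direct differentiation gives
$$|q_r''(t)|\le C(r+r^2t^2)a_0(t)^r+Cr^2\,0.74^r\le Cr\alpha^r .$$
As $q_r$ is even, the third claim follows.

Next we show that
$$q_r(0)-q_r(t)\ge0.01\,(\alpha^r-a_0(t)^r). \tag{5}$$
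If $z\le0$, all $|a_j|\le0.947$. Then $q_r(t)\le0.947^{r-2}\le0.98\alpha^r$, and (5) holds.

For $z\ge0$ write $q_r=a_0^r+R_r$, where $R_r=(\gamma/\rho)^r(e_+^r+e_-^r)/(1-\sigma^r)$. We have $e_+^2+e_-^2=2$ and
$$\Big|\frac d{dz}(e_+^r+e_-^r)\Big|=\frac{r|e_+e_-|\,|e_+^{r-2}-e_-^{r-2}|}{|\sin\varphi|}\le r(r-2)2^{(r-1)/2}.$$
Moreover $e_0\ge2$, $(\rho/e_0)^2\le1.117$ and $\rho^{-1}d\rho/dz\le1.3$. Therefore
$$\frac{|dR_r/dz|}{d(a_0^r)/dz}\le\frac{1.006(\sqrt2\gamma)^3}{3-\sqrt3}\Big(\frac\rho{e_0}\Big)^2\Big(\frac{\sqrt2\gamma}{e_0}\Big)^{r-3}\Big(\frac{r-2}{\sqrt2}+1.3\Big)\le\frac{0.251}{3^{r-3}}\Big(\frac{r-2}{\sqrt2}+1.3\Big)<0.6 .$$
Integration from $z$ to 1 proves (5).

Summing (5) gives $\psi_0(\theta)-\psi_t(\theta)\ge c[\chi(\alpha\theta)-\chi(a_0(t)\theta)]$. Both $\chi(x)/x^3$ and $\chi(x)e^{-x}$ increase for $x>0$, so the first inequality of 2) follows. For the second, the even terms of the series are nonnegative by (5). For odd $r$ we have $q_r(0)+q_r(t)\ge0.997\alpha^r-0.74^r\ge c\alpha^r$. It remains to use $\sinh x-x\ge\chi(x)/2$.

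In 3), the coefficients of the $a_j(x)$ converge in $\ell^1$. If $\theta_0=0$, then $g_0(x)=\langle a(x),a(t_0)\rangle$, and we use $\langle a'',a\rangle=-|a'|^2$. If $\theta_0=\infty$, then $g_0=a_0/\alpha$, and $|a_0(x)|\le0.74$ for $|x|\ge\frac12$.

Let $0<\theta_0<\infty$. The function $\sum_j(e^{y_j}-1-y_j)$ is strongly convex on bounded subsets of $\ell^2$. Expanding it at $\theta_0a(0)$ and using 2), we get
$$0\ge\psi_x(\pm\theta_0)-\psi_0(\theta_0)\ge\theta_0\psi_0'(\theta_0)(\pm g_0(x)-1)+c|a(x)\mp a(0)|^2 .$$
This gives a unique, nondegenerate maximum of $|g_0|$ at 0. In all three cases $g_0$ tends to zero at infinity. ∎

For $\lambda,v>0$ define $\theta=\theta(\lambda,v)$ by $\lambda\psi_0'(\theta)=v$. Put
$$I=\theta v-\lambda\psi_0(\theta),\qquad s^2=\lambda\psi_0''(\theta),\qquad K=-\lambda\sum_ja_j''(0)(e^{\theta a_j(0)}-1),$$
$$d(t,\varepsilon)=\lambda[\psi_0(\theta)-\psi_t(\varepsilon\theta)],\qquad \Delta=\lambda(1+\theta)\chi(\alpha\theta),$$
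$$p=p(\lambda,v)=\frac{e^{-I}}{2\pi s}\sqrt{\frac K\theta}\;\sum_{\varepsilon=\pm1}\int_{-1/2}^{1/2}e^{-d(t,\varepsilon)}\frac{|a'(t)|}{|a'(0)|}\,dt. \tag{6}$$
Theorem 1 implies, uniformly in $\lambda$ and $v$,
$$\theta\asymp\log(1+v/\lambda),\quad I\asymp\theta v,\quad s^2\asymp\lambda e^{\alpha\theta}\asymp\frac{(1+\theta)v}\theta,\quad K\asymp v,\quad\Delta\asymp I\min(\theta,1).$$
For $|t|\le\frac12$ it also gives
$$\begin{gathered}c\Delta\min\{t^2,(1+\theta)^{-1}\}\le d(t,1)\le C\Delta t^2,\qquad c\Delta/(1+\theta)\le d(t,-1)\le C\Delta,\\ |\partial_td|\le C\Delta|t|,\qquad\theta|\partial_\theta d(t,1)|\le C(1+\theta)\Delta t^2,\qquad\theta|\partial_\theta d(t,-1)|\le C\Delta .\end{gathered}\tag{7}$$
In particular,
$$c\,e^{-I}(1+\theta)^{-1/2}(1+\Delta)^{-1/2}\le p\le Ce^{-I}. \tag{8}$$

In the next theorem the $\nu_j$, $j\in\mathbb Z$, are independent Poisson variables with mean $\lambda$, and
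$$X(x)=\sum_ja_j(x)(\nu_j-\lambda),\qquad \ell=\lfloor e^{\sqrt L}\rfloor,\qquad M=\max_{1/2\le x\le\ell+1/2}|X(x)| .$$
We write $\tau=L^{-\kappa}(\log L)^{2+3\kappa}$.

**Theorem 2.** *Let $L\to\infty$, $L^{-1}\le\lambda\le L^5$ and $I\asymp L$.*

*1) For all real $y$, $P(\max_{|x|\le1/2}|X(x)|>v+y/\theta)\le L^Ce^{-I-y}$.*

*2) If $\lambda/\tau\to\infty$, then $P(M>v+y/\theta)\sim\ell pe^{-y}$ uniformly for bounded $y$.*

*3) If $\lambda\asymp\tau$, then $P(M>v+y/\theta)=O(\ell p)$ for bounded $y$. Moreover, there are $c>0$ and bounded sequences $y_1,y_2$ with $y_2-y_1\ge1$ such that, for every fixed $\delta>0$ and all large $L$,*
$$P(|\theta(M-v)-y_i|<\delta)\ge c\ell p,\qquad i=1,2 .$$

**Proof.** The assumptions give $cL^{-2}\le\theta\le C\log L$, $\Delta\asymp L\min(\theta,1)$ and $cL/\log L\le v\le CL^3$. Passing to subsequences, we assume that $\theta\to\theta_0\in[0,\infty]$.

*Step 1. Change of measure.* Under $P_{t,\varepsilon}$ let the $\nu_j$ be independent Poisson variables with means $\lambda_j=\lambda e^{\varepsilon\theta a_j(t)}$. Then $dP_{t,\varepsilon}/dP=\exp(\varepsilon\theta X(t)-\lambda\psi_t(\varepsilon\theta))$. Put
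$$B=[\tfrac12,\ell+\tfrac12],\qquad V=\theta(M-v),\qquad R=e^{\theta M}\Big/\int_B(e^{\theta X}+e^{-\theta X})\,dx .$$
Multiplying and dividing by the last integral gives, for any Borel set $\mathcal Y$,
$$P(V\in\mathcal Y)=e^{-I}\sum_\varepsilon\int_Be^{-d(t,\varepsilon)}E_{t,\varepsilon}[Re^{-V};V\in\mathcal Y]\,dt. \tag{9}$$

We have $R\le C(1+\theta\max_B|X'|)$. On the $i$-th interval, $X$ and its derivatives are combinations, with bounded coefficients, of $\nu_i-\lambda$ and the two sums $\sum_{k\ge1}\sigma^{k-1}(\nu_{i\pm k}-\lambda)$. Bernstein's inequality and $\log\ell\le\sqrt L$ give $E_{t,\varepsilon}R^2\le L^C$. Since $d\ge0$, the same identity for a single interval proves 1).

By (7), $\sum_\varepsilon\int_{-1/2}^{1/2}e^{-d}dt\asymp(1+\Delta)^{-1/2}$. By (8), $p\ge L^{-C}e^{-I}$. So, for $\mathcal Y$ bounded below, we may discard from (9) the two end intervals of $B$, the pairs with $d>\log^2L$, and events whose probability decays faster than every power of $L$.

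Fix a remaining pair and translate so that $|t|\le\frac12$. By (7):

- if $\varepsilon=1$, then $d\asymp\Delta t^2$;
- if $\varepsilon=-1$, then $d\asymp\Delta$;
- if $\theta_0>0$, then $\varepsilon=1$ and $t=O(L^{-1/2}\log L)$;
- if $|t|\ge\frac14$, then $\theta=O(L^{-1}\log^2L)$.

Thus part 3) of Theorem 1 applies along subsequences. Until the end of Step 3, means and probabilities refer to $P_{t,\varepsilon}$.

*Step 2. The shape of the peak.* The mean of $\varepsilon X(x)$ is $vg(x)$. Put $K_t=-vg''(t)$. Then
$$K_t\sim K|a'(t)|^2/|a'(0)|^2,\qquad \theta K_t\asymp L,\qquad\operatorname{Var}X(t)\sim s^2 .$$
Define
$$U=\theta(\varepsilon X(t)-v),\qquad Y=(\theta/K_t)^{1/2}\varepsilon X'(t).$$
By (7),
$$|EU|=\theta|\partial_\theta d|\le C\log^3L=o(\theta s),\qquad |EY|=\frac{|\partial_td|}{\sqrt{\theta K_t}}\le C\sqrt d .$$
Also $\operatorname{Var}Y\le C$. For $\theta\le1$ this is immediate. For $\theta\ge1$ the variance is at most $C\theta(t^2+e^{-(\alpha-0.74)\theta})$, because $a_0'(0)=0$. The coefficients of the $\nu_j$ in $Y$ are $O(\theta/\sqrt L)$, so $Ee^{\pm(Y-EY)}\le C$.

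Let $\Omega$ be the event that $|Y|\le L^{1/20}$ and that $X$ and $X''$ differ from their means by at most $L^{-1/8}v$ throughout $B$. Since $v^2/s^2\ge cL/\log L$, Bernstein's inequality gives
$$P_{t,\varepsilon}(\Omega^c)\le C\ell e^{-cL^{3/4}/\log L}+Ce^{-cL^{1/20}} .$$
So $\Omega^c$ may be discarded.

On $\Omega$, for a small fixed $\delta$, we have $|X(x)|\le(1-c)v$ when $|x-t|\ge\delta$. When $|x-t|\le\delta$, we have $\varepsilon X(x)>0$ and $\varepsilon X''(x)\le-cv$. Moreover,
$$\varepsilon X''(x)=-K_t(1+O(L^{-1/8}))\qquad\text{for }|x-t|\le L^{-1/4}.$$
This remains true if the last interval contains a knot, because then $g''(x)=-|a'(t)|^2+O(\theta+|x-t|)$ and $\theta\le L^{-1/2}$.

Consequently $\theta\varepsilon X(t+z/\sqrt{\theta K_t})=\theta v+U+Yz-\frac12z^2(1+O(L^{-1/8}))$ for $|z|\le cL^{1/4}$. The rest of $B$ is negligible in the integral defining $R$, by concavity and by $\ell e^{-cL}\sqrt L\to0$. Hence, uniformly on $\Omega$,
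$$V=U+Y^2/2+o(1),\qquad R\sim(\theta K_t/2\pi)^{1/2}. \tag{10}$$

*Step 3. A local limit theorem.* Put $\mu=\lambda e^{\theta a_2(0)}$. If $\theta_0=0$, then $\mu/\theta^2\to\infty$. If $\theta_0>0$, then $\lambda e^{\alpha\theta}\asymp L/\theta$, and so
$$\mu/\theta^2\asymp\lambda^{1-b}L^b\theta^{-2-b}\ge c(\lambda/\tau)^{1-b}. \tag{11}$$
Thus $\mu/\theta^2\to\infty$ in case 2). In case 3), $\theta\asymp\log L$ and $\mu\asymp\theta^2$.

Let $D(\omega)=\sum_j\lambda_j(1-\cos\omega a_j(t))$. We claim that, for fixed $c_0,T>0$ and all $\omega_0\ge0$,
$$s\int_{\omega_0/s\le|\omega|\le T\theta}e^{-c_0D(\omega)}d\omega\le Ce^{-c\omega_0^2}+C\sum_{k\ge1}e^{-c\mu k^2/\theta^2}. \tag{12}$$

Write $\omega a_0(t)=2\pi(r+z)$ with $r\in\mathbb Z$ and $|z|\le\frac12$. The term $j=0$ gives $D\ge cs^2z^2$. This handles $r=0$, which is the only case if $\theta_0=0$.

Let $\theta_0>0$ and $0<|r|\le C\theta$. Then $\lambda_2\sim\mu\le Cs^2$ and $a_2(t)/a_0(t)=b+O(|t|)$. Denote by $\|\cdot\|$ the distance to the nearest integer. As $b$ is a quadratic irrational, $\|rb\|\ge c/|r|$. Since $r^2t\to0$, the error $O(|rt|)$ is $o(\|rb\|)$. The terms $j=0$ and $j=2$ therefore give
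$$D(\omega)\ge c\,(s^2z^2+\mu\|rb\|^2).$$
The points $rb$ with $|r|\le C\theta$ are $c/\theta$-separated modulo 1. Integrating over $z$ and summing over $r$ proves (12).

We use Esseen's inequality $P(U\in J)\le C\int_{-1}^1|Ee^{i\omega U}|d\omega$, valid for any interval $J$ of length 1. With (12) it gives $\theta sP_{t,\varepsilon}(U\in J)\le C$. Tilting further by $e^{\pm Y}$ changes each $\lambda_j$ by a factor between $\frac12$ and 2, so this bound holds for the tilted measures too. Hence, for $k\ge0$,
$$\theta s\,P_{t,\varepsilon}(U\in J,\ |Y-EY|\ge k)\le Ce^{-k}.$$
On a unit range of $Y$ at distance $k$ from $EY$, the variable $Y^2/2$ varies by at most $|EY|+k+1$. Therefore
$$\theta s\,P_{t,\varepsilon}(U+Y^2/2\in J,\ |Y-EY|\ge k)\le C(1+\sqrt d)(1+k)e^{-k}. \tag{13}$$
Together with (9) and (10), this proves the upper bound in 3).

Now assume 2), and let $d$ stay bounded. The coefficients of the $\nu_j$ in $U/(\theta s)$ and $Y$ tend to zero uniformly. So, along a subsequence, this pair converges to a Gaussian pair $(U_0,Y_0)$ with $U_0$ standard normal. The inequality $1-\cos x\le2(1-\cos(x+x'))+2(1-\cos x')$ gives
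$$|Ee^{i\omega U+i\omega'Y}|\le C(\omega')e^{-D(\theta\omega)/2}.$$
Let $\phi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and (12) give
$$\sqrt{2\pi}\,\theta s\,E[\phi(U)e^{i\omega'Y}]\to E[e^{i\omega'Y_0}\mid U_0=0]\int\phi .$$

Apply this to $\phi(x)e^{i\omega x}$ with a fixed strictly positive $\phi$, and use Lévy's continuity theorem. It follows that $\sqrt{2\pi}\,\theta s$ times the law of $(U,Y)$ converges vaguely to the product of Lebesgue measure and a probability measure. For every $z$,
$$\int e^{-x-z^2/2}\mathbf 1_{\{x+z^2/2>y\}}dx=e^{-y}.$$
The tails are controlled by (13). Using (10), we obtain
$$E_{t,\varepsilon}[Re^{-V};V>y]\sim\frac{e^{-y}}{2\pi s}\sqrt{K_t/\theta},$$
uniformly for bounded $d$ and $y$. By (7) and (13), the pairs with $d>d_0$ contribute to (9) a proportion which tends to zero as $d_0\to\infty$. Comparison with (6) proves 2).

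*Step 4. The critical order.* Let $\lambda\asymp\tau$, $\varepsilon=1$ and $|t|\le L^{-1/2}$, so that $d\le C$. Under $P_{t,1}$, the mean of $\nu_0$ is $\lambda e^{\alpha\theta}+O(1)$, and that of $\nu_2+\nu_{-2}$ is $2\mu+o(1)$.

We have $a_j(0)<0$ for odd $j$, and $a_4(0)=\sigma^2a_2(0)$. So every other count has mean at most $C\lambda^{1-\sigma^2}\mu^{\sigma^2}\le L^{-1/50}$. With probability tending to 1, all these other counts with $|j|\le L^{1/100}$ vanish, and the remaining ones contribute $o(1/\theta)$ to $X(0)$ and $X'(0)$.

Any $k$ consecutive multiples of $b$ are $C/k$-dense modulo 1. This follows from Dirichlet's approximation theorem and $\|rb\|\ge c/|r|$. Hence there are integers $k_0,k_2$ with $|k_2-2\mu|\le\theta$ and
$$y_1:=\theta\Big(\alpha(k_0+bk_2)-\lambda\sum_ja_j(0)-v\Big)\in[0,C].$$
The equation for $\theta$ gives $k_0=\lambda e^{\alpha\theta}+O(\theta^2)$. Since $\theta^2=o(s)$ and $\mu\asymp\theta^2$, Stirling's formula gives
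$$P_{t,1}(\nu_0=k_0,\ \nu_2+\nu_{-2}=k_2)\ge c/(\theta s).$$

Intersect this event with the independent event just described and with $\Omega$. There $X'(0)=O(\theta^2)$, because $a_0'(0)=0$. Concavity gives $0\le M-X(0)\le CX'(0)^2/v=o(1/\theta)$, so $V=y_1+o(1)$. Now (9) and (10) give
$$P(|V-y_1|<\delta)\ge c\,\ell e^{-I}L^{-1/2}\frac{\sqrt{\theta K}}{\theta s}\asymp\ell p .$$
The same argument gives $y_2\in[C+1,2C+1]$. ∎

We now define the norming constants. If $m>L^4$, put $A_n=B_n=l_n$. If $m\le L^4$, let $B_n$ be the largest root of
$$\Lambda_n(u):=N\int_0^1p\big(mf(x),\,u\sqrt{mf(x)}\big)\,dx=1, \tag{14}$$
and put $A_n=\sqrt{\lambda_*}\,\theta(\lambda_*,B_n\sqrt{\lambda_*})$, where $\lambda_*=m\min f$.

**Theorem 3.** *1) Under (1), the constants $A_n,B_n$ are defined for large $n$, and*
$$\sup_y\big|P(A_n(\zeta_n-B_n)\le y)-Q_n^{(1)}(y)\big|\to0 .$$
*Both distribution functions converge to $\exp(-e^{-y})$.*

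*2) If $f\equiv1$ and $nh\asymp\tau_n$, there are no constants $A_n'>0$, $B_n'$ for which $A_n'(\zeta_n-B_n')$ converges to a continuous law, even along a subsequence.*

**Proof.** The cases $m\le L^4$ and $m>L^4$ may be treated separately. First let $c\tau_n\le m\le L^4$. Then $L\sim\log n$ and $\tau\sim\tau_n$.

*The constants.* Let $I(x)$ and $\theta(x)$ correspond to $\lambda(x)=mf(x)$ and $v(x)=u\sqrt{\lambda(x)}$. With $z=u/\sqrt{\lambda(x)}$ we have
$$I(x)=u^2H(z),\qquad H(z)=z^{-2}\int_0^z\theta(1,z')\,dz' .$$
The function $\theta(1,\cdot)$ is strictly concave, and $\theta(1,z)=z-q_3(0)z^2/2+O(z^3)$. So $H$ is strictly decreasing and
$$H(z)\le\tfrac12-c\min(z,1). \tag{15}$$

Thus $I(x)$ takes its minimum $I_*$ where $f$ does, and $I(x)\asymp I_*$ for all $x$. Also $|\partial I/\partial\log\lambda|\le\theta v$ at fixed $u$. So, when $I_*\asymp L$, we have $I(x)\le I_*+1$ on a set of measure at least $c/L$. By (8), $\Lambda_n\le CNe^{-I_*}$ always, and $\Lambda_n\ge L^{-C}Ne^{-I_*}$ when $I_*\asymp L$. Hence $B_n$ exists. From now on $I(x)$, $\theta(x)$ and $v(x)$ are evaluated at $B_n$, and
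$$I_*=L+O(\log L),\qquad A_nB_n\asymp L,\qquad\theta(x)\sqrt{\lambda(x)}\asymp A_n .$$

The points with $I(x)>I_*+\sqrt L$ contribute $o(1)$ to (14). At the other points,
$$\theta(x)\sqrt{\lambda(x)}=B_n\theta(1,z)/z\sim A_n \tag{16}$$
uniformly. Indeed, there $H(z)\sim H(z_*)$, where $z_*=B_n/\sqrt{\lambda_*}\asymp z$. If $z_*\to0$, then $\theta(1,z)/z\to1$. If $z_*$ has a finite positive limit, $z$ has the same limit. If $z_*\to\infty$, then $\theta(1,z)/z\sim H(z)$.

*Reduction to independent blocks.* Let $u=B_n+y/A_n$ with $y$ bounded. Set aside between $\ell$ and $3\ell$ intervals at each end of $[0,1]$. Divide the rest alternately into blocks of $\ell$ intervals and gaps of $2\lceil L^2\rceil$ intervals.

On a single interval, $S_n'-ES_n'$ is quadratic, so it is controlled by three of its values. Each value, multiplied by $m$, is a sum of independent bounded centered variables with total variance $O(m)$. By Bennett's inequality, $|\xi_n^*|$ exceeds $u$ on that interval with probability at most
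$$C\exp\{-cv\log(1+cv/m)\}\le N^{-c},\qquad v=u\sqrt m .$$
Hence the end intervals may be ignored.

The *window* of a block, or of a single gap interval, is obtained by adding $\lceil L^2\rceil$ intervals on each side. Windows of different blocks are disjoint. In $\xi_n^*$, replace $w_j/\sigma_N$ by $a_j(x/h+\frac12)$ and drop the terms outside the window. By (4), the change is at most $N^{-1}$. Let $T$ be the maximum modulus of the resulting process over the block or gap interval.

Let $T'$ be the same statistic, with the same centering, computed from the first $\Pi$ observations of an infinite sample. Here $\Pi$ is an independent Poisson variable with mean $n-n^{3/5}$. The variables $T'$ of different blocks are independent.

Fix any point $x$ in the block or gap interval. The Poisson counts in the window have means $\lambda(x)(1+O(N^{-1/3}))$. When all these counts are at most $L^6$, their likelihood ratio with respect to the constant mean $\lambda(x)$ is $1+o(1)$. The complementary event has probability $O(N^{-2})$ under both laws. Replacing the centering and $f$ by their values at $x$, and restoring the terms outside the window, changes the level by at most $N^{-1/2}$, outside an event of probability $O(N^{-2})$. So, for a block, $P(T'>u)$ lies between the two quantities
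$$(1+o(1))\,P\big(M>u\sqrt{\lambda(x)}\pm N^{-1/2}\big)+O(N^{-2}), \tag{17}$$
where $M$ is taken with $\lambda=\lambda(x)$. The same comparison holds for gap intervals.

Call a block or gap interval *high* if $T'>u-C_1/\sqrt m$, where $C_1=2/\sqrt{\min f}$. Since $e^{C\theta}\le L^{C'}$, part 1) of Theorem 2 shows that the expected number of high blocks is at most $L^C$. The expected number of high gap intervals is at most $L^C/\ell\to0$.

With probability tending to 1, $0\le n-\Pi\le2n^{3/5}$. The next $\lceil2n^{3/5}\rceil$ observations are independent of the first $\Pi$. A given window receives one of them with probability at most $N^{-2/5+o(1)}$, and three or more with probability at most $N^{-6/5+o(1)}$. So, with probability tending to 1, no window receives three and no window of a high block receives any. On this event $|T-T'|\le C_1/\sqrt m$ everywhere, and $T=T'$ on the high blocks.

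Each $P(T'>u)$ tends to zero uniformly. It follows that $P(\zeta_n\le u)$ lies between the two quantities
$$\exp\Big\{-(1+o(1))\sum_{\text{blocks}}P(T'>u\pm N^{-1})\Big\}+o(1). \tag{18}$$

*The limit.* Under (1), apply part 2) of Theorem 2 in (17), and average over $x$ in each block. The gaps and end intervals contribute $o(1)$ to (14). By (16), the sum in (18) is $e^{-y}\Lambda_n(B_n)+o(1)=e^{-y}+o(1)$. This proves the Gumbel limit for $m\le L^4$.

Under the assumptions of 2), $Np=1$. By (17), (18) and part 3) of Theorem 2, for every fixed $\delta>0$,
$$\liminf P\big(|A_n(\zeta_n-B_n)-y_i|<2\delta\big)\ge c,\qquad i=1,2,$$
with $c$ independent of $\delta$. If $A_n'(\zeta_n-B_n')$ had a continuous limit, this would force $A_n'/A_n\to\infty$. Then $A_n(\zeta_n-B_n')\to0$ in probability, which contradicts $y_2-y_1\ge1$. This proves 2).

*The Gaussian range.* Let $cL^3\le m\le L^4$ and $u\asymp\sqrt L$. Then $\theta\to0$, $s^2\sim\lambda$, $K\sim\lambda\theta|a'(0)|^2$ and
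$$I+d(t,\varepsilon)=\frac{u^2}2-\frac{\varepsilon q_3(t)u^3}{6\sqrt\lambda}+O(L^2/m).$$
Therefore $A_n\sim B_n\sim l_n$, and
$$\Lambda_n(u)\sim\frac N\pi e^{-u^2/2}\int_0^1\!\int_{-1/2}^{1/2}\cosh\Big(\frac{q_3(t)u^3}{6\sqrt{mf(x)}}\Big)|a'(t)|\,dt\,dx. \tag{19}$$
If $m/L^3\to\infty$, this gives $B_n=l_n+o(1/l_n)$.

By the Komlós–Major–Tusnády theorem [15], there is a Wiener process $W$ such that, with probability at least $1-C/n$,
$$\sup_x\big|\sqrt n(F_n(x)-F(x))-W(F(x))+F(x)W(1)\big|\le Cn^{-1/2}\log n .$$
Take for $Z_j$ the standardized increments of $W\circ F$ over the intervals. Let $N\le n$. The decay of $w_j$ and the Lipschitz condition give, with probability at least $1-C/N$,
$$\max_x|\xi_n^*-\eta_n|\le C\Big(\frac{\log n}{\sqrt m}+\sqrt h\,|W(1)|+h\max_j|Z_j|\Big)\le C\Big(\frac{\log n}{\sqrt m}+\sqrt{hL}\Big). \tag{20}$$
The right side is $o(1/l_n)$ when $m/L^3\to\infty$.

The law of $\max|\eta_n|$ depends only on $N$. Apply (20) and the case already proved to $f\equiv1$ and the sample size $\lfloor NL^4\rfloor$. This gives $Q_n^{(1)}(y)\to\exp(-e^{-y})$. A second application of (20) settles the case $m>L^4$. The convergence is uniform because the limit is continuous. ∎

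**Theorem 4.** *Assume (1). Then $\sup_y|Q_n(y)-Q_n^{(1)}(y)|\to0$ if and only if $nh/\log^3n\to\infty$.*

*If $nh/\log^3n\to0$, then $Q_n(y)\to0$ for every $y$. If $nh/\log^3n\to c_*\in(0,\infty)$, then $Q_n(y)\to\exp(-C_*e^{-y})$, where*
$$C_*=\frac1{\mathcal L}\int_0^1\!\int_{-1/2}^{1/2}\cosh\Big(\frac{\sqrt2\,q_3(t)}{3\sqrt{c_*f(x)}}\Big)|a'(t)|\,dt\,dx>1 .$$

**Proof.** If $m=O(\log^3n)$, then $L\sim\log n$. So $\log^3n$ may be replaced by $L^3$ in all the conditions. Sufficiency follows from (20).

If $m/L^3\to c_*$, then (19) gives $A_n(B_n-l_n)\to\log C_*$, and Theorem 3 applies.

Let $m=o(L^3)$. Then $\Delta\asymp\Delta_n:=L\min(z_*,1)$ for all $x$, and $\Delta_n\to\infty$ because $z_*\ge c\sqrt{L/m}$. By (8) and (15),
$$1=\Lambda_n(B_n)\ge cN(1+\Delta_n)^{-1}e^{-B_n^2/2+c\Delta_n}.$$
Hence $B_n^2-l_n^2\ge c\Delta_n$. For $u=l_n+y/l_n$ we get
$$A_n(B_n-u)\ge cL(1-u^2/B_n^2)\ge c\Delta_n\to\infty .$$
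So $Q_n(y)\to0$ by Theorem 3. Necessity follows by passing to subsequences. ∎

We turn to $\xi_n$. Since $\sum_jw_j=1$, the bias of $S_n'$ is $O(h)$. Also $A_n\le C\sqrt L$. Therefore part 1) of Theorem 3 and Theorem 4 hold for $\xi_n$ as well whenever $nh^3L\to0$. With one more derivative the exact condition can be found.

**Theorem 5.** *Assume (1). Let $f'$ be Lipschitz, and let*
$$\beta=\max\Big\{\frac{|f'(0)|}{2\sqrt{f(0)}},\frac{|f'(1)|}{2\sqrt{f(1)}}\Big\}>0 .$$
*Then $A_n(\xi_n-B_n)$ has the limit law $\exp(-e^{-y})$ if and only if*
$$l_n-\beta\sqrt{nh^3}\to+\infty. \tag{21}$$
*Further, $\sup_y|G_n(y)-Q_n^{(1)}(y)|\to0$ if and only if (21) holds and $nh/\log^3n\to\infty$.*

**Proof.** If $m\le L^4$, then (21) holds and $nh^3L\to0$, so the preceding remark applies. Let $m>L^4$, and put $D_n=\beta\sqrt{nh^3}$.

Relation (2) is exact for linear functions. So the errors $e_k=ES_n'(kh)-f(kh)$ satisfy $e_{k-1}+4e_k+e_{k+1}=O(h^2)$. At the ends, $e_0=hf'(0)/2+O(h^2)$ and $e_N=-hf'(1)/2+O(h^2)$. By diagonal dominance,
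$$ES_n'(x)-f(x)=\frac h2\Big[f'(0)\Gamma\Big(\frac xh\Big)-f'(1)\Gamma\Big(\frac{1-x}h\Big)\Big]+O(h^2).$$

We have $|\Gamma|\le1$ on $[0,\infty)$ and $|\Gamma|\le0.37$ on $[\frac23,\infty)$. By (4), $w_1(th)=1-\gamma t(3t-2)+O(|\sigma|^N)$ for $0\le t\le1$. So $\sigma_N\ge1-O(|\sigma|^N)$ on $[0,2h/3]$, and $\sigma_N\ge\frac12$ everywhere. The right end is symmetric. Thus the normalized bias is at most:

- $D_n(1+O(h))$ on the two end intervals;
- $0.75D_n$ on the next $\lceil L\rceil$ intervals at each end;
- $O(hD_n)$ elsewhere.

Assume (21). On the end intervals, $\max|\xi_n^*|$ is bounded in probability. On the next $\lceil L\rceil$ intervals it is at most $l_n/5$ with probability tending to 1, by Bernstein's inequality. Since $\zeta_n-l_n\to0$ in probability, both $\zeta_n$ and $\xi_n$ are attained in the remaining part with probability tending to 1. There they differ by $O(h\sqrt L)=o(1/l_n)$, and Theorem 3 gives both conclusions.

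If (21) fails, then $D_n\ge l_n-C$ along a subsequence. At the endpoint defining $\beta$, we have $\sigma_N=1$ and the normalized bias has modulus $D_n(1+O(h))$. The value of $\xi_n^*$ there is asymptotically standard normal. So $P(\xi_n>l_n+1)\ge c$ along the subsequence, and both conclusions fail. ∎

For example, under the assumptions of Theorem 5, the bandwidth $h\sim c(\log n/n)^{1/3}$ is admissible if $\beta^2c^3<2/3$ and is not admissible if $\beta^2c^3>2/3$. In particular, the value $\delta=1/3$ excluded in [1] is admissible.

The zeros of $\operatorname{Var}\eta_n'$ in the end intervals, found in [1], cause no difficulty here, since the proof of Theorem 3 discards those intervals. Our improvement concerns the range of $h$ and not the rate. For $h=n^{-\delta}$, inequality (20) gives the same power of $n$ as Theorem 2 of [1], and we claim no rate when $nh=O(\log^3n)$. The order $\tau_n$ is shown to be sharp for the uniform density, and the case $nh=o(\tau_n)$ is not treated.

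## References

[1] Muminov, M.S. and Soatov, Kh.S. (2015) On the Approximation of Maximum Deviation Spline Estimation of the Probability Density Gaussian Process. *Open Journal of Statistics*, **5**.

[2] Boneva, L.I., Kendall, D.G. and Stefanov, I. (1971) Spline Transformations: Three New Diagnostic Aids for the Statistical Data-Analyst. *Journal of the Royal Statistical Society B*, **33**, 1-71.

[3] Wahba, G. (1975) Interpolating Spline Methods for Density Estimation I. Equi-Spaced Knots. *Annals of Statistics*, **3**, 30-48.

[4] Khashimov, Sh.A. and Muminov, M.S. (1987) The Limit Distribution of the Maximal Deviation of a Spline Estimate of a Probability Density. *Journal of Mathematical Sciences*, **38**, 2411-2421.

[5] Muminov, M.S. (2010) On Approximating the Probability of a Large Excursion of a Nonstationary Gaussian Process. *Siberian Mathematical Journal*, **51**, 144-161.

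[6] Giné, E. and Nickl, R. (2010) Confidence Bands in Density Estimation. *Annals of Statistics*, **38**, 1122-1170.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014) Gaussian Approximation of Suprema of Empirical Processes. *Annals of Statistics*, **42**, 1564-1597.

[8] Konakov, V., Panov, V. and Piterbarg, V. (2021) Extremes of Gaussian Non-Stationary Processes and Maximal Deviation of Projection Density Estimates. arXiv:2005.11249.

[9] Fang, X. and Koike, Y. (2021) High-Dimensional Central Limit Theorems by Stein's Method. *Annals of Applied Probability*, **31**, 1660-1686.

[10] Anderson, C.W., Coles, S.G. and Hüsler, J. (1997) Maxima of Poisson-Like Variables and Related Triangular Arrays. *Annals of Applied Probability*, **7**, 953-971.

[11] Rabinowitz, D. and Siegmund, D. (1997) The Approximate Distribution of the Maximum of a Smoothed Poisson Random Field. *Statistica Sinica*, **7**, 167-180.

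[12] Siegmund, D. and Yakir, B. (2000) Tail Probabilities for the Null Distribution of Scanning Statistics. *Bernoulli*, **6**, 191-213.

[13] Stone, C. (1965) A Local Limit Theorem for Nonlattice Multi-Dimensional Distribution Functions. *Annals of Mathematical Statistics*, **36**, 546-551.

[14] Bobkov, S.G. (2018) Central Limit Theorem and Diophantine Approximations. *Journal of Theoretical Probability*, **31**, 2390-2411.

[15] Komlós, J., Major, P. and Tusnády, G. (1975) An Approximation of Partial Sums of Independent RV's, and the Sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **32**, 111-131.
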